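# How Large Must a Sharp Penalty Be? Exact Finite-Value Superiorization and the Factor (n+1)/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-value superiorization solves a variational inequality by adding to its operator a fixed multiple of a unit vector that separates the current point from the feasible set. We ask how large this multiple must be for exact convergence when the separating vectors are arbitrary. It is not enough to exclude infeasible rest points. For a convex body in $\mathbb R^n$ we prove that it suffices to exceed the rest-point threshold by the factor $(n+1)/2$, and that no factor below $\lceil n/2\rceil$ suffices. The optimal factor is therefore $(n+1)/2$ for every odd $n\ge3$. It equals $1$ in the plane, and for monotone operators it is at most $5$ in all dimensions. The main tool is a penalty function that decreases against all separating vectors at once.

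## Introduction

This paper concerns the variational inequality (VI) problem of finding $x^\star\in X$ such that

$$F(x^\star)(x-x^\star)\ge0,\qquad x\in X. \tag{1}$$

Nurminski [1] proposed to solve it by the iteration

$$x^{k+1}=x^k-\theta_k\bigl(F(x^k)+\lambda p^k\bigr). \tag{2}$$

At an infeasible point, $p^k$ is a value of a *sharp penalty mapping*: the unit normal of some hyperplane separating $x^k$ from $X$. It may come from a projection, a violated constraint or a Minkowski function. Thus $F$ acts as a perturbation of fixed relative size $1/\lambda$ of a feasibility method, whereas classical superiorization uses summable perturbations [2]. In [1] the hyperplanes must keep a distance $\epsilon$ from $X$ whenever $x^k$ does, and $\lambda$ is of order $1/\epsilon$. The conclusion is that one limit point lies within $\epsilon$ of $x^\star$.

If $p^k$ were a subgradient of a convex penalty function $\Psi$, the choice of $\lambda$ would be clear. The inequality $\lambda\operatorname{dist}(0,\partial\Psi(x))>\|F(x)\|$ excludes infeasible rest points, and it also makes $\Psi$ decrease along continuous trajectories. Exact penalty theory [3], including its versions for VI [4] and for variationally coherent problems [5], starts from a prescribed penalty or from constraint functions. A sharp penalty mapping comes with neither. Its rest-point condition still makes sense:

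$$\lambda\sigma(x)>\|F(x)\|,$$

where $\sigma(x)$ is the distance from zero to the convex hull of the unit separating vectors at $x$. *Does this condition imply convergence, and if not, by what factor must it be strengthened?*

Other methods with arbitrary separating hyperplanes avoid the question by ignoring the objective or operator at infeasible points [6, 7]. The unperturbed process is of perceptron type and terminates under the Slater condition; see [8] for a recent treatment. We know of no earlier answer for (2).

We show that for operators oriented toward the solution, in the sense of [1], the optimal factor lies between $\lceil n/2\rceil$ and $(n+1)/2$. Above the resulting finite threshold the whole sequence converges to the exact solution, without monotonicity and without the margin $\epsilon$. Unlike [1], we need $X$ to have interior points.

The upper bound comes from a penalty function hidden behind the mapping. In the plane it is given by the string construction of billiard theory [9], whose level curves have $X$ as a caustic. In higher dimensions only ellipsoidal billiards have convex caustics [10], so this property cannot be kept, although the construction itself has been extended by means of mean width [11]. We use instead the volume of the polar body, which underlies the universal barrier of Nesterov and Nemirovskii [12], and obtain an oblique reflection law. The lower bound comes from trajectories that circle a long thin polytope at a large distance.

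## 1. Notations and preliminaries

Let $E=\mathbb R^n$, $n\ge2$, with inner product $xy$, closed unit ball $B$ and unit sphere $S$. Throughout, $X$ is a convex body, that is, a compact convex set with nonempty interior. Its support function is $h(p)=\max_{y\in X}py$. The operator $F:E\to E$ is continuous and strongly oriented toward a point $x^\star\in X$. By compactness this means

$$F(x)(x-x^\star)>0\quad\text{for all }x\in X\setminus\{x^\star\}. \tag{3}$$

Then $x^\star$ is the unique solution of (1). Every continuous strictly monotone operator satisfies (3).

**Definition 1** ([1], with $\epsilon=0$). The polar cone of $X$ at $x$ and the sharp penalty mapping are

$$K(x)=\{p:\ p(x-y)\ge0\text{ for all }y\in X\},\qquad P(x)=K(x)\cap S.$$

Both mappings have closed graphs, and $P(x)\ne\emptyset$ for $x\notin\operatorname{int}X$.

**Definition 2.** The *sharpness* at $x\notin\operatorname{int}X$ is $\sigma(x)=\min\{\|q\|:q\in\operatorname{co}P(x)\}$.

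Thus $\lambda\sigma(x)$ is the least norm of a vector $f$ with $0\in f+\lambda\operatorname{co}P(x)$. For any $w\neq0$,

$$pw\ge s\ \text{ for all }p\in P(x)\quad\Longrightarrow\quad\sigma(x)\ge s/\|w\|. \tag{4}$$

If $c+rB\subset X$, then $p(x-c)\ge r$ on $P(x)$, so $\sigma(x)\ge r/\|x-c\|>0$. Let $a(x)$ be the unit vector directed to the point of least norm in $\operatorname{co}P(x)$. Then

$$p\,a(x)\ge\sigma(x)\|p\|,\qquad\Bigl\|\sum_ip_i\Bigr\|\ge\sigma(x)\sum_i\|p_i\|\qquad\text{for }p,p_i\in K(x). \tag{5}$$

Fix $\rho$ with $X\subset\rho B$, and put $\Omega=5\rho B$.

**Definition 3.** A penalty constant $\lambda>0$ has *safety factor* $L$ if

$$\lambda\sigma(x)>L\|F(x)\|\quad\text{for all }x\in\Omega\setminus X. \tag{6}$$

Since $\sigma\ge r/(6\rho)$ on $\Omega\setminus X$, every safety factor is achieved by a finite $\lambda$.

The method of [1] is to show that $F+\lambda P$ is oriented toward $x^\star$ outside a small ball. For $\epsilon=0$ this can fail for every $\lambda$. Take $X=[0,1]^2$, $F\equiv(1,1)$ and $x^\star=0$. At $x=(-2t,t)$, $t>0$, the vector $p=-(1,2)/\sqrt5$ belongs to $P(x)$, and $(F(x)+\lambda p)(x-x^\star)=-t$. A different measure of progress is needed.

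## 2. Penalty function behind the mapping

**Lemma 1.** *Let $L=(n+1)/2$, or let $n=2$ and $L=1$. There is a continuous function $V\ge0$ on $E$ with convex sublevel sets such that:*

1. *$V$ vanishes exactly on $X$, and $\max_{\rho B}V<\inf_{E\setminus\Omega}V$;*
2. *outside $X$ the function $V$ is continuously differentiable, $V'\neq0$, and*

$$p\,V'(x)\ge\frac{\sigma(x)}L\,\|V'(x)\|\quad\text{for all }p\in P(x). \tag{7}$$

**Proof.**

**Case A. $L=(n+1)/2$.** For $y\in\operatorname{int}X$ consider the polar body

$$Q_y=\{q:\ q(z-y)\le1\text{ for all }z\in X\}.$$

Let $\phi(y)$ be its volume and $g(y)$ its centroid. Polar coordinates give the classical formulas

$$\phi(y)=\frac1n\int_S\frac{du}{(h(u)-uy)^{n}},\qquad\phi'(y)=\int_S\frac{u\,du}{(h(u)-uy)^{n+1}}=(n+1)\phi(y)g(y).$$

The function $\phi^{-1/n}$ is concave, being a multiple of a power mean of exponent $-n$ of positive affine functions. It tends to zero at $\partial X$, because $Q_y$ contains the ball $(2\rho)^{-1}B$ and a point of norm $1/\operatorname{dist}(y,\partial X)$. Hence $\omega=\phi^{-1/(n+1)}$, extended by zero to $\partial X$, is continuous and concave on $X$. In the interior $\omega'=-\omega g$. Define

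$$V(x)=\inf_{y\in\operatorname{int}X}\frac{\|x-y\|}{\omega(y)}. \tag{8}$$

Let $s$ maximize $\omega$. For $x\in X$ and $0<t\le1$, concavity of $\phi^{-1/n}$ gives $\omega(x+t(s-x))\ge t^{n/(n+1)}\omega(s)$. Letting $t\to0$ we get $V(x)=0$. As $V$ is nonnegative and upper semi-continuous, it is continuous at the points of $X$. The bounds

$$\operatorname{dist}(x,X)\le\omega(s)V(x)\le\|x-s\|$$

now give property 1.

Let $x\notin X$. Then $1/V(x)=\max_{y\in X}\omega(y)/\|x-y\|$, and every maximizer is interior. Suppose there are two maximizers. The concave nonpositive function $y\mapsto V(x)\omega(y)-\|x-y\|$ vanishes on the segment between them, so both $\|x-y\|$ and $\omega(y)$ are affine there. The segment then lies on a ray from $x$, and $\omega$ is not constant on it. This makes $\phi^{-1/n}=\omega^{(n+1)/n}$ strictly convex on the segment, a contradiction.

So the maximizer $y$ is unique, and it depends continuously on $x$. Put $t=\|x-y\|$ and $\nu=(x-y)/t$. By Danskin's rule for differentiating a maximum, $V$ is continuously differentiable outside $X$, with $V'(x)=\nu/\omega(y)$. The sublevel set $\{V\le\tau\}$ is convex, since it is a projection of the convex set $\{(x,y):y\in X,\ \|x-y\|\le\tau\omega(y)\}$.

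It remains to prove (7). The optimality condition for $y$ reads $g(y)=\nu/t$. Let $p\in P(x)$. Since $y$ is interior, $p\nu>0$. The vector $q=p/(t\,p\nu)$ belongs to $Q_y$ and satisfies $q(x-y)=1$.

We use the Minkowski–Radon theorem [13]: a convex body $Q\subset\mathbb R^n$ with centroid $g$ satisfies $-(Q-g)\subset n(Q-g)$. It gives

$$\tilde q=\frac{(n+1)g(y)-q}{n}\in Q_y.$$

Since $g(y)(x-y)=1$, we have $\tilde q(x-y)=1\ge\tilde q(z-y)$ for all $z\in X$. Thus $\tilde q\in K(x)$. After rescaling, this is the oblique reflection law

$$p\in P(x)\quad\Longrightarrow\quad\tilde p=(n+1)(p\nu)\nu-p\in K(x). \tag{9}$$

Here $\|\tilde p\|^2=1+(n^2-1)(p\nu)^2\ge1$. By (5),

$$(n+1)\,p\nu=\|p+\tilde p\|\ge2\sigma(x),$$

which is (7).

**Case B. $n=2$, $L=1$.** Put $V(x)=\int_S\max\{ux-h(u),0\}\,du$. This function is convex and vanishes exactly on $X$. By Cauchy's formula it is the perimeter of $\operatorname{co}(X\cup\{x\})$ minus that of $X$. The former perimeter is at most $2\pi\rho$ for $x\in\rho B$ and at least $8\rho$ for $x\notin\Omega$. This gives property 1.

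For $x\notin X$ the set $P(x)$ is an arc of length $2\alpha\in(0,\pi)$, and $\sigma(x)=\cos\alpha$. The function $u\mapsto ux-h(u)$ is concave, positively homogeneous and somewhere positive. It is therefore positive inside the arc, and it is negative off the arc. Hence $V$ is differentiable at $x$ with $V'(x)=\int_{P(x)}u\,du$, and $V'$ is continuous by convexity. This vector points to the midpoint of the arc, which gives (7). ∎

The algorithm never computes $V$. It is used only in the analysis.

## 3. Convergence theory

From now on the step sizes satisfy

$$\theta_k>0,\qquad\theta_k\to0,\qquad\sum_k\theta_k=\infty. \tag{10}$$

We use a standard Lyapunov argument, adapted to restarts. Consider a sequence $\{x^k\}$, a continuous function $W:E\to\mathbb R$ and a number $\alpha$ with the following properties.

**C1.** There is $C$ such that $\|x^{k+1}-x^k\|\le C\theta_k$ if $x^k\in\Omega$. If $x^k\notin\Omega$, then $x^{k+1}=x^0$ (a restart).

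**C2.** $\max\{\alpha,W(x^0)\}<\inf_{E\setminus\Omega}W$.

**C3.** There is $\delta>0$ such that $W(x^{k+1})\le W(x^k)-\delta\theta_k$ for all large $k$ with $x^k\in\Omega$ and $W(x^k)\ge\alpha$.

**Lemma 2.** *Under C1–C3 the number of restarts is finite and $\limsup W(x^k)\le\alpha$.*

**Proof.** Take any $\eta>0$ with $\alpha+\eta<\inf_{E\setminus\Omega}W$. By C1, C3 and uniform continuity of $W$ on bounded sets,

$$W(x^{k+1})\le\max\{W(x^k),\alpha+\eta\}$$

for all large $k$ with $x^k\in\Omega$. Together with C2 this shows that a sufficiently late restart is the last one. Then C3 and (10) force $W(x^k)<\alpha$ infinitely often, so $W(x^k)\le\alpha+\eta$ for all large $k$. ∎

## 4. Algorithm

The method is that of [1], with $\epsilon=0$ and a larger restart radius.

> **Algorithm 1.**
>
> **Data:** the operator $F$, a constant $\lambda>0$, step sizes (10), and a point $x^0\in\rho B$.
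>
> **For** $k=0,1,\dots$
>
> 1. If $x^k\notin X$, take any $p^k\in P(x^k)$. Otherwise take any $p^k\in K(x^k)\cap B$, for instance $p^k=0$.
> 2. Put $f^k=F(x^k)+\lambda p^k$.
> 3. Set $x^{k+1}=x^k-\theta_kf^k$ if $x^k\in\Omega$, and $x^{k+1}=x^0$ otherwise.

Any sequence obtained in this way is called a *run*. Every run satisfies C1 with $C=\lambda+\max_\Omega\|F\|$. For $x^k\in\Omega$ and any $y$,

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2\theta_kf^k(x^k-y)+C^2\theta_k^2. \tag{11}$$

First we show that only feasibility is at issue.

**Lemma 3.** *If $\operatorname{dist}(x^k,X)\to0$ along a run, then $x^k\to x^\star$.*

**Proof.** Fix $0<\epsilon<\rho$. By (3) and compactness there is $\gamma>0$ such that $F(x)(x-x^\star)\ge\gamma$ whenever $\operatorname{dist}(x,X)\le\gamma$ and $\|x-x^\star\|\ge\epsilon$. Also $p^k(x^k-x^\star)\ge0$. By (11), Lemma 2 applies with $W(x)=\|x-x^\star\|^2$ and $\alpha=\epsilon^2$. ∎

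The next lemma shows that no safety factor is needed close to $X$.

**Lemma 4.** *Suppose that $\lambda\sigma(b)>\|F(b)\|$ for all $b\in\partial X$. Then every run that visits $X$ infinitely often converges to $x^\star$.*

**Proof.** Fix $0<\epsilon<\rho$ and $b\in\partial X$. Choose $s<\sigma(b)$ and $\mu>1$ with $\mu\|F(b)\|<\lambda s$. Put $y=b-ta(b)$.

We claim that $y+tsB\subset X$ for all small $t>0$. Otherwise there are $t_i\to0$ and $q_i\in S$ with

$$q_ib-t_i\,q_ia(b)+t_is>h(q_i)\ge q_ib.$$

A limit point $q$ of $\{q_i\}$ then lies in $P(b)$ and satisfies $q\,a(b)\le s$, contrary to (5).

Take $t$ so small that, in addition, the ball $U_b=y+\mu tB$ has diameter at most $\epsilon$ and $\mu\max_{U_b}\|F\|<\lambda s$. For $x^k\in U_b\setminus X$,

$$f^k(x^k-y)\ge t\bigl(\lambda s-\mu\max\nolimits_{U_b}\|F\|\bigr)>0.$$

By (11), a sufficiently short step from $U_b\setminus X$ ends in $U_b$.

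The point $b$ is interior to $U_b$, so the interiors of finitely many such balls cover $\partial X$. The union $U$ of these balls and $X$ is a neighborhood of $X$, and sufficiently short steps from $X$ end in $U$. After a late visit to $X$ the run therefore stays in $U\subset X+\epsilon B$. As $\epsilon$ is arbitrary, Lemma 3 applies. ∎

**Theorem 1.** *Let $X$ be a convex body in $\mathbb R^n$, let the continuous operator $F$ satisfy (3), and let $\lambda$ have safety factor $L$. Assume one of the following:*

- *(a) $L=(n+1)/2$;*
- *(b) $n=2$ and $L=1$;*
- *(c) $F$ is monotone on $\Omega$ and $L=5$.*

*Then every run of Algorithm 1 has finitely many restarts and converges to $x^\star$.*

**Proof.**

**Cases (a) and (b).** Take $V$ from Lemma 1 and a small $\alpha>0$. The pairs $(x,p)$ with $x\in\Omega$, $V(x)\ge\alpha$ and $p\in P(x)$ form a compact set. On it, by (6) and (7),

$$V'(x)\bigl(F(x)+\lambda p\bigr)\ge\|V'(x)\|\Bigl(\frac{\lambda\sigma(x)}L-\|F(x)\|\Bigr)>0.$$

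The left side is continuous, so it is at least some $2\delta>0$. Since $V'$ is uniformly continuous near $\Omega\cap\{V\ge\alpha\}$, condition C3 holds for $W=V$. Property 1 of Lemma 1 gives C2. As $\alpha$ is arbitrary, Lemma 2 shows that the run is bounded and $V(x^k)\to0$. Hence $\operatorname{dist}(x^k,X)\to0$, and Lemma 3 applies.

**Case (c).** By (a) we may assume $n\ge10$. Let $c+rB$ be a largest ball in $X$, and put $h_c(q)=h(q)-qc$. We first find two points of small sharpness placed symmetrically about $c$.

By maximality of the ball, zero lies in the convex hull of the unit vectors $q$ with $h_c(q)=r$. By Carathéodory's theorem, $\sum_{i=0}^n\mu_iq_i=0$ for some such vectors, with $0\le\mu_0\le\dots\le\mu_n$ and $\sum\mu_i=1$. Put $g_1=\mu_0q_0+\mu_1q_1$ and $g_i=\mu_iq_i$ for $2\le i\le n$. Then

$$\sum_{i=1}^ng_i=0,\qquad\sum_{i=1}^nh_c(g_i)\le r,\qquad\sum_{i=1}^n\|g_i\|\ge1-\frac2{n+1}\ge\frac9{11}.$$

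These $n$ vectors are linearly dependent, so some $u\in S$ is orthogonal to all of them. Since $X\subset c+2\rho B$, the points $z_\pm=c\pm4\rho u$ lie in $\Omega\setminus X$, and

$$g_i\pm\frac{h_c(g_i)}{2\rho}\,u\in K(z_\pm).$$

Applying (5) to these vectors gives $\sigma(z_\pm)\le11r/(18\rho)$. By (6), $\|F(z_\pm)\|\le11\lambda r/(90\rho)$.

For $x\in\Omega$ the mean of the two distances $\|x-z_\pm\|$ is at most $(\|x-c\|^2+16\rho^2)^{1/2}<8\rho$. Monotonicity therefore gives

$$F(x)(x-c)=\frac12\sum_\pm F(x)(x-z_\pm)\ge\frac12\sum_\pm F(z_\pm)(x-z_\pm)\ge-\frac{44}{45}\lambda r.$$

Hence $f^k(x^k-c)\ge\lambda r/45$ whenever $x^k\in\Omega\setminus X$. Lemma 2, with $W(x)=\|x-c\|^2$ and $\alpha=5\rho^2$, shows that there are finitely many restarts. By (10) and (11), the run then visits $X$ infinitely often.

Finally let $b\in\partial X$ and $x=b+ta(b)$ with $t>0$. By (5), $x\notin X$ and $P(b)\subset P(x)$, so $\sigma(x)\le\sigma(b)$. Letting $t\to0$ in (6) gives $5\|F(b)\|\le\lambda\sigma(b)$. Since $\sigma(b)>0$, Lemma 4 applies. ∎

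Condition (3) is preserved when $F$ is multiplied by a positive continuous function. So parts (a) and (b) also cover perturbations whose weight varies from point to point.

## 5. Optimality of the factor

**Theorem 2.** *Let $n\ge2$ and $0<L<\lceil n/2\rceil$, and let any step sizes (10) be given. There are a full-dimensional polytope $X\subset\mathbb R^n$, a radius $\rho$ and a continuous operator $F$ satisfying (3) such that $\lambda=1$ has safety factor $L$, but some run of Algorithm 1 never restarts and keeps a fixed positive distance from $X$.*

The proof takes two lemmas. For $u\in S$ let $r(u)$ be the inradius of the orthogonal projection of $X$ onto $u^\perp$. This is a positive continuous function. For a closed piecewise $C^1$ curve $u(t)$ in $S$ and $\kappa>0$, put

$$J_\kappa=\oint\bigl(\kappa\,r(u)\|\dot u\|-h(-\dot u)\bigr)\,dt.$$

This integral measures how far a distant iterate can drift outward while its direction goes once around the curve.

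**Lemma 5.** *Let $0\in\operatorname{int}X$, and let $J_\kappa>0$ for some closed curve. Then there is a continuous $F$ satisfying (3), with $\|F\|\le\kappa\sigma$ on $E\setminus X$, which has the following property. For any step sizes (10), $\lambda=1$ and all large $\rho$, some run satisfies $\rho/2\le\|x^k\|\le3\rho$ for all $k$.*

**Proof.** Let $D=\max_{y\in X}\|y\|$, and write $x=Ru$ with $u\in S$. We first show that

$$\sigma(Ru)\ge\frac{r(u)}{R+2D}\quad\text{for }Ru\notin X. \tag{12}$$

Let $y\in u^\perp$ be the center of a ball of radius $r=r(u)$ in the projection of $X$. Then $\|y\|+r\le D$. Write $p\in P(Ru)$ as $q+\beta u$ with $q\perp u$. We have $\beta R\ge h(p)>0$, and

$$qy+r\|q\|\le h(q)\le h(p)+\beta D\le\beta(R+D).$$

Thus $p\bigl((R+D+r)u-y\bigr)\ge r(\beta+\|q\|)\ge r$, and (4) gives (12).

Choose a continuous $\chi:[0,\infty)\to[-\kappa,\kappa]$ with $\chi(0)=0$, $\chi>0$ on $(0,D]$ and $\chi=-\kappa$ on $[2D,\infty)$. Define

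$$F(Ru)=\frac{\chi(R)\,r(u)}{R+2D}\,u.$$

This operator is continuous and satisfies (3) with $x^\star=0$. By (12), $\|F\|\le\kappa\sigma$ outside $X$.

Replace the curve by a fine inscribed geodesic polygon, for which still $J_\kappa>0$. Let $u^0,\dots,u^N=u^0$ be its vertices, with consecutive ones distinct and not antipodal, and let $\ell$ be its length. Put $\bar\theta=\sup_k\theta_k$. The constants below depend only on $X$, $\kappa$, $\bar\theta$ and the polygon.

*One step.* Let $R$ be large and let $\tau\perp u$ be a unit vector. Take

$$p=\frac{-\tau+\beta u}{\sqrt{1+\beta^2}},\qquad\beta=\frac{h(-\tau)}{R-D}.$$

For $y\in X$ we have $(-\tau+\beta u)(Ru-y)\ge-h(-\tau)+\beta(R-D)=0$, so $p\in P(Ru)$. A step of size $\theta$ leads to

$$x^+=\Bigl(R+\theta\,\frac{\kappa r(u)-h(-\tau)}R+O(\theta R^{-2})\Bigr)u+\theta\bigl(1+O(R^{-2})\bigr)\tau.$$

The direction thus moves along the great circle with tangent $\tau$, by an angle $\psi=\theta R^{-1}(1+O(R^{-1}))$. Moreover,

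$$\psi\bigl(\kappa r(u)-h(-\tau)-O(R^{-1})\bigr)\le\|x^+\|-R,\qquad\bigl|\|x^+\|-R\bigr|\le C_1\psi. \tag{13}$$

*One lap.* Suppose that $\rho\le R\le2\rho$ and that the direction is within the angle $4\bar\theta/\rho$ of $u^0$. For $j=1,\dots,N$ in turn, choose $\tau$ pointing toward $u^j$ until the direction reaches or passes $u^j$.

As long as $R\ge\rho/2$, each step turns by at most $4\bar\theta/\rho$, and this bounds each overshoot. For large $\rho$ the total angle is then at most $\ell+1$, and by (13) the radius changes by at most $C_1(\ell+1)<\rho/2$. By induction, $\rho/2\le R\le3\rho$ throughout the lap. The lap ends after finitely many steps by (10), again within $4\bar\theta/\rho$ of $u^0$.

Add the lower bounds in (13) over the lap. Up to $O(1/\rho)$, the result is a Riemann sum of mesh $O(1/\rho)$ for the integrand of $J_\kappa$. It is taken over geodesic arcs whose endpoints are within $O(1/\rho)$ of the vertices. It therefore tends to $J_\kappa$ as $\rho\to\infty$, uniformly over all laps. So for large $\rho$ every lap increases the radius.

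*The run.* Start at $x^0=\rho u^0$ and perform laps. Whenever a lap ends with $R>2\rho$, use $p=u$ until $R\le2\rho$. Each such step keeps the direction and lowers $R$ by an amount between $\theta_k/2$ and $\theta_k$. The next lap then begins with $\rho\le R\le2\rho$. ∎

**Lemma 6.** *Let $d=\lceil n/2\rceil$ and $\kappa>1/d$. There are a polytope $X\subset\mathbb R^n$ with $0\in\operatorname{int}X$ and a closed curve with $J_\kappa>0$.*

**Proof.** The polytope is obtained from a large $(d-1)$-dimensional simplex by replacing its vertices with short, mutually orthogonal segments. For odd $n$ it is itself a simplex.

*The polytope.* Let $m=n-d+1$, so that $m\in\{d,d+1\}$ and $m\ge2$. Split $E$ into orthogonal subspaces $H$ and $Z$ of dimensions $d-1$ and $m$. Let $e_1,\dots,e_m$ be an orthonormal basis of $Z$. Let $v_1,\dots,v_d\in H$ be the vertices of a regular simplex centered at zero, scaled so that

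$$v_jv_j=1-1/d,\qquad v_iv_j=-1/d\quad(i\ne j).$$

If $m=d+1$, put $v_m=0$.

Fix $0<\epsilon<1/3$ with $\kappa(1-3\epsilon)>1/d+\epsilon$, and let $\delta=\epsilon/m$. Put $l_i=1$ for $i<m$, $l_m=\delta^2$, and $I_i=[-l_ie_i,l_ie_i]$. For large $T$ define

$$X=\operatorname{co}\bigcup_{i=1}^m(Tv_i+I_i).$$

Its support function satisfies

$$h(w/T+z)=\max_i\bigl(v_iw+l_i|e_iz|\bigr),\qquad w\in H,\ z\in Z. \tag{14}$$

The polytope contains $\frac1m\sum_iI_i$ and, for large $T$, the set $\epsilon^{-1}(B\cap H)$. Hence $0\in\operatorname{int}X$. Taking convex combinations, we see that for each $j\le d$ it contains a translate of

$$Y_j=(1-2\epsilon)I_j+\delta\sum_iI_i+(B\cap H).$$

The set $Y_j$ does not depend on $T$.

*The viewing directions.* For $j\le d$ define orthonormal vectors $u_j,z_j\in Z$ and a number $s_j$ by

$$\begin{array}{llll}
u_j=\sqrt{1-\delta^2}\,e_j-\delta e_m,&z_j=\delta e_j+\sqrt{1-\delta^2}\,e_m,&s_j=\delta&\text{if }j<m,\\[2pt]
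u_j=e_1,&z_j=e_m,&s_j=\delta^2&\text{if }j=m.
\end{array}$$

In both cases

$$l_j|e_jz_j|=s_j,\qquad l_i|e_iz_j|\le\delta s_j\quad(i\ne j). \tag{15}$$

Any $q\perp u_j$ has the form $\alpha z_j+\sum q_ie_i+w$. Here $w\in H$, and the sum runs over the basis vectors orthogonal to both $u_j$ and $z_j$, all of which have $l_i=1$. The support function of $Y_j$ at $q$ is therefore at least

$$(1-2\epsilon)s_j|\alpha|+\delta\sum|q_i|+\|w\|\ge(1-2\epsilon)s_j\|q\|.$$

By continuity there is an open neighborhood $N_j$ of $u_j$ in $S$, independent of $T$, such that

$$r(u)\ge(1-3\epsilon)s_j\quad\text{for }u\in N_j. \tag{16}$$

*The curve.* We take

$$u=w/T+\sqrt{1-\|w\|^2/T^2}\;\zeta,$$

where $(w,\zeta)$ is a curve in $H\times(S\cap Z)$ that does not depend on $T$. It starts at $(0,u_1)$ and has $d$ stages, each of duration $A$.

In stage $j$ we set $\dot w=v_j$. Meanwhile $\zeta$ runs back and forth, with speed $1/s_j$, along a great-circle arc issuing from $u_j$ in the direction $z_j$. The length of the arc is chosen so that the stage consists of a whole number of round trips. We take it so short that the arc lies in $N_j$ and its unit tangents are within $\delta s_j$ of $\pm z_j$. By (15),

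$$l_j|e_j\dot\zeta|\le1+\delta,\qquad l_i|e_i\dot\zeta|\le2\delta\quad(i\ne j). \tag{17}$$

After stage $j$ we hold $w$ fixed and move $\zeta$ along a shortest arc to $u_{j+1}$, where $u_{d+1}=u_1$. The curve is closed because $\sum_jv_j=0$.

Now let $T\to\infty$. By (14), uniformly along the curve,

$$u\to\zeta,\qquad\|\dot u\|\to\|\dot\zeta\|,\qquad h(-\dot u)\to\max_i\bigl(-v_i\dot w+l_i|e_i\dot\zeta|\bigr).$$

During a stage the last limit is at most $1/d+2\delta\le1/d+\epsilon$ by (17), while $r(u)\|\dot u\|\ge1-3\epsilon-o(1)$ by (16). Between stages the last limit is at most $\|\dot\zeta\|$, and the connecting arcs have total length at most $\pi d$. Therefore

$$\liminf_{T\to\infty}J_\kappa\ge dA\Bigl(\kappa(1-3\epsilon)-\frac1d-\epsilon\Bigr)-\pi d.$$

We choose $A$ so that the right side is positive, and then take $T$ large. ∎

**Proof of Theorem 2.** Choose $\kappa$ with $1/\lceil n/2\rceil<\kappa<1/L$, and apply Lemmas 6 and 5. Outside $X$ we have $L\|F\|\le L\kappa\sigma<\sigma$, which is (6) with $\lambda=1$. For large $\rho$ the shell $\rho/2\le\|x\|\le3\rho$ lies in $\Omega$ and has positive distance from $X$. ∎

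The operator may be changed freely outside $\Omega$, so the long-range orientation assumed in [1] would not remove this example. Theorem 2 also shows that no other choice of $V$ gives Lemma 1 with $L<\lceil n/2\rceil$, since the proof of Theorem 1(a) would then apply. In odd dimensions the function (8) thus has the best possible constant.

## Conclusions

On a convex body, finite-value superiorization is exact with a finite penalty constant, however the separating vectors are chosen. Let $L_n$ be the infimum of the safety factors that guarantee convergence for all convex bodies in $\mathbb R^n$ and all continuous strongly oriented operators. We have proved that

$$L_2=1,\qquad L_n=\frac{n+1}2\ \text{ for odd }n\ge3,\qquad\frac n2\le L_n\le\frac{n+1}2\ \text{ for even }n\ge4.$$

The rest-point condition alone therefore guarantees convergence in the plane and in no higher dimension. For monotone operators a bounded factor suffices, so the growth with $n$ is the cost of replacing monotonicity by orientation.

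We have not closed the gap of $1/2$ in even dimensions $n\ge4$, and the constant $5$ for monotone operators is not optimized.
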